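\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}

\title{\MakeUppercase{The Complexity of Regularization Paths and of
Parameter Selection in Fixed Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution path of the support vector machine (SVM) is known to be
exponentially long for some inputs whose dimension $d$ is proportional to
the number $n$ of points. We study the usual situation of many points and
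few features, and show that the right measure of complexity is $n^d$.

For all $d\ge2$ and $n\ge14d$ we construct a path with at least
$\lfloor n/7d\rfloor^d$ bends. For fixed $d$, a constant fraction of all
linearly separable subsets of one class occur as its support vectors, which
is best possible. Up to an arbitrarily slowly growing factor, the bound
holds almost surely for independent samples from one fixed distribution.
More strongly, the path cannot be bypassed. Under the Strong Exponential
Time Hypothesis, for every $\varepsilon>0$ and every large fixed $d$, no
algorithm finds the best regularization parameter for a given validation
set in time $O(n^{(1-\varepsilon)d})$, while inspecting the whole path
takes time $n^{d+O(1)}$.
\end{abstract}

\section{Introduction}

A support vector machine is trained by solving a convex quadratic program
with one free parameter, which balances the width of the margin against
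the errors on the training data. The solution is a piecewise linear
function of this parameter, called the \emph{solution path} or
\emph{regularization path}. The main reason for computing the path is to
pick from it the classifier that does best on validation data.

This raises two questions. How long can the path be, and can the best
parameter be found without going through it? Here we answer both in terms
of the number $n$ of training points and their dimension $d$.

\subsection{Complexity of Solution Paths}

Hastie, Rosset, Tibshirani and Zhu~\cite{HRTZ} observed in experiments
that the number of bends grows linearly with $n$. G\"artner, Jaggi and
Maria~\cite{GJM} refuted this as a worst-case statement. They found
$n=2d+2$ points for which one class runs through $2^d/4$ different sets of
support vectors. Mairal and Yu~\cite{MY} then gave an exponential example
for the Lasso. Both examples need a dimension that grows with $n$. For
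fixed $d$, we are not aware of any earlier superlinear lower bound for the
SVM. We prove the following.

\begin{itemize}
\item There are $n$ points in $\R^d$ whose path has at least
$\lfloor n/7d\rfloor^d$ bends, and as many different sets of support
vectors in one class (Theorem~\ref{thm:lower}).

\item For every $d\ge2$ and every function $\omega(n)\to\infty$, there is
a single distribution, with a density and with two well separated classes,
whose samples almost surely have at least $n^d/\omega(n)$ bends for all
large $n$ (Theorem~\ref{thm:random}). So the linear conjecture also fails
as a statement about random data, even in the plane.

\item The number of support vector sets of one class is at most
$2(en/d)^d$, so its worst case is $(\Theta(n/d))^d$. The worst-case number
of bends is $\Theta(n^2)$ in the plane. In every fixed dimension it is
$\Theta(n^d)$ when averaged over the cost ratio of the two classes
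(Theorem~\ref{thm:upper}).
\end{itemize}
For equal costs and $d\ge3$ we fall short of a tight count of the bends:
our upper bound is $O(n^{d+1-1/\lceil d/2\rceil})$.

\subsection{Solution Path Algorithms and Parameter Selection}

The validation error can be minimized exactly by tracking the
path~\cite{HRTZ,YO}. A long path makes this method slow, but says nothing
about other methods, since the desired output is only one number.
Recently, Sharma~\cite{Sharma} proved that tuning the Lasso is
NP-complete, and Sugishita and Carvalho~\cite{SC} proved the same for
bilevel linear programs with one upper-level variable. Munteanu, Omlor and
Phillips~\cite{MOP} give conditional lower bounds, exponential in $d$, for
the different problem of optimizing over all halfspaces.

Theorem~\ref{thm:seth} determines the exponent of parameter selection for
the SVM in fixed dimension. Under the Strong Exponential Time Hypothesis
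(SETH) it is $(1\pm o(1))d$, even with fewer than $4d$ validation points.
Inspecting the entire path is therefore optimal, up to lower order terms
in the exponent.

\subsection{Relation to Results on Polytopes and in Complexity Theory}

The example in~\cite{GJM} comes from a polytope with a large
two-dimensional shadow. Such shadows have $O(n^{\lfloor d/2\rfloor})$
vertices~\cite{AZ}, so we need another source of complexity. Bern and
Eppstein~\cite{BE} related SVMs to zonotopes. R\"orig, Witte and
Ziegler~\cite{RWZ}, extending three-dimensional examples~\cite{BEG},
constructed zonotopes with asymptotically largest planar sections, and we
borrow their idea of nested zigzags. Their result does not apply directly.
They give their generators geometrically decreasing weights, whereas the
SVM weights all points equally, has to balance two classes, and has a
quadratic objective.

Storing a truth assignment in the digits of one parameter is an idea that
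appears in~\cite{SC}. Packing Boolean vectors into a few integers, and
trying all possible outcomes of a computation on them, is due to
Williams~\cite{Williams} and Chen~\cite{Chen}. Our packing
(Lemma~\ref{lem:pack}) combines this with Lenstra's codes from number
fields~\cite{Lenstra}. We recall, without having checked the sources, that
such fields were used in 2026 for the unit distance problem and then for
lower bounds on furthest pairs. We claim no novelty for that lemma. The
new point of our reduction is that a single dimension of the SVM can both
guess $\log_2 n-O(1)$ bits and perform a multiplication, and that one
multiplication per guess is enough.

\section{Support Vector Machines}\label{sec:svm}

Let $\vp_1,\dots,\vp_n\in\R^d$ have labels $y_i\in\{+,-\}$, with $n_+$
positive and $n_-$ negative points. We call $\va_i=y_i\vp_i$ the
\emph{signed points}. We allow a \emph{cost ratio} $\rho\in[1,2]$ between
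the classes~\cite{BHH}, and put $c_i=1$ for positive and $c_i=\rho$ for
negative points. The standard SVM has $\rho=1$. The dual of the $\nu$-SVM
is
\begin{equation}\label{eq:svm}
\begin{array}{ll}
\text{minimize}_{\xi} & \|\vv\|^2,\quad\text{where } \vv=\sum_i c_i\xi_i\va_i,\\[2pt]
\text{subject to} & \sum_{y_i=+}c_i\xi_i=\sum_{y_i=-}c_i\xi_i=t,
\qquad 0\le\xi_i\le1,
\end{array}
\end{equation}
with parameter $1\le t\le\min(n_+,\rho n_-)$. Points with $\xi_i>0$ are
the \emph{support vectors}. The optimal vector $\vv(t)$ is unique, and a
\emph{bend} is a value of $t$ at which it is not differentiable. For
$\rho=1$ and $\mu=1/t$, the vector $\mu\vv(1/\mu)$ is the shortest one
between the two reduced convex hulls with reduction factor
$\mu$~\cite{CB,GJM}. This substitution preserves linear pieces, so the
bends are the same as in~\cite{GJM}.

By the Karush--Kuhn--Tucker conditions, a feasible $\xi$ is optimal if and
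only if there are \emph{thresholds} $\theta_+,\theta_-$ with
\begin{equation}\label{eq:kkt}
\vv^T\va_i<\theta_{y_i}\ \Rightarrow\ \xi_i=1,\qquad
\vv^T\va_i>\theta_{y_i}\ \Rightarrow\ \xi_i=0 .
\end{equation}
The corresponding \emph{classifier} is the sign of
$\vv^T\vp-(\theta_+-\theta_-)/2$. If $\theta_++\theta_->0$, it is also the
classifier of the $C$-SVM for $C=2/(\theta_++\theta_-)$, with the same
support vectors.

\section{A First Example in Two Dimensions}

We first describe the idea informally. Place the negative points on a
downward zigzag, with horizontal coordinates $m,-m,m,-m,\dots$. Above
them, place the positive points in two vertical columns, one of $m$ points
at horizontal coordinate $1$, and a longer one at horizontal coordinate
$0$. Now stretch the picture horizontally, so that the shortest vector
$\vv$ has to be almost vertical.

As $t$ grows, the negative points become support vectors one after the
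other. The weighted sum of their horizontal coordinates moves from $0$ to
$m$, back to $0$, and so on. The positive class must match this sum, so
the total weight in its first column oscillates between $0$ and $m$. The
second column absorbs the remaining weight. Thus \emph{each} negative
point makes \emph{all} points of the first column enter or leave the
support, and the path has quadratically many bends.

With a third dimension, the first column can itself be a zigzag that
drives a further column. Every dimension will multiply the number of bends
by $m$.

\section{The High-Dimensional Case}

Let $d\ge2$. We write points as $(\vx,z)\in\R^{d-1}\times\R$. The unit
vectors of $\R^{d-1}$ are $\ve_1,\dots,\ve_{d-1}$, and we set
$\ve_0=\ve_d=\0$. We give the construction in a form that serves all three
of our lower bounds.

\subsection{Templates}

\begin{defn}
A \emph{template} has blocks $k=0,\dots,d$, each with entries
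$i=1,\dots,M$. Block $0$ has label $y(0)=-$, and the other blocks have
label $y(k)=+$. Every entry has a \emph{tilt}
$\tau_{k,i}\in\mathrm{span}(\ve_{k+1},\dots,\ve_{d-1})$, which is $\0$ for
$k\ge d-1$. Given a bound $\Theta\ge2$ on all $\|\tau_{k,i}\|_1$, we set
\[
\delta=\frac1{8\Theta M},\qquad \vx_{k,i}=\ve_k-\tau_{k,i},\qquad
z_{k,i}=i\,\delta^k .
\]
\end{defn}

\begin{lem}\label{lem:order}
\begin{itemize}
\item[(i)] If $\vs\in\R^{d-1}$ satisfies $|s_k|\le3M\delta^k$ for all $k$,
then $\vs^T\vx_{k,i}+z_{k,i}$ grows by at least $\delta^k/4$ from each
entry of block $k$ to the next.
\item[(ii)] For any entries $i_0,\dots,i_d$, the system
\begin{equation}\label{eq:normal}
\vs^T\vx_{k,i_k}+z_{k,i_k}=\zeta_{y(k)},\qquad k=0,\dots,d,
\end{equation}
has a unique solution $(\vs,\zeta_+,\zeta_-)$, and $|s_k|\le2M\delta^k$
for all $k$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $|\vs^T\tau_{k,i}|\le3\Theta M\delta^{k+1}=\frac38\delta^k$,
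while $z_{k,i}$ grows by $\delta^k$.

(ii) The system is triangular. It gives $\zeta_+=z_{d,i_d}$, then
$s_k=\zeta_+-z_{k,i_k}+\vs^T\tau_{k,i_k}$ for $k=d-1,\dots,1$, and finally
$\zeta_-$. By downward induction,
$|s_k|\le M\delta^k+2\Theta M\delta^{k+1}\le2M\delta^k$.
\end{proof}

\subsection{Stretching}

For a small $\lambda>0$ and a height $G\in[1,2]$, let
\[
\va_{k,i}=(\lambda\vx_{k,i},\ G+\lambda^3z_{k,i}).
\]

\begin{defn}
An \emph{instance} of the template is a training set of at most $N$ points
in which every signed point $(\vx,z)$ is of one of three kinds.
\begin{itemize}
\item A \emph{block point} lies within distance $\lambda^4$ of some
$\va_{k,i}$ and has label $y(k)$. No entry is used twice.
\item An \emph{inner point} has $\|\vx\|\le\lambda^2$ and
$0\le z\le G-\lambda$.
\item An \emph{outer point} has $\|\vx\|\le1$ and $z\ge G+\lambda$.
\end{itemize}
\end{defn}

Inner and outer points will occur only in Section~\ref{sec:random}. Let
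$\iota_+,\iota_-$ be the numbers of inner points in the two classes. Let
$m_k$ be the number of points in block $k$, ordered by their entries.
Define the continuous function $g_k:[0,m_k]\to\R^{d-1}$ by $g_k(0)=\0$ and
by letting its derivative on $(j-1,j)$ be the tilt of the $j$-th point of
block $k$.

\begin{defn}
A \emph{$\gamma$-orbit} is a vector $(T_0,\dots,T_d)$, with each
$T_k\in(0,m_k)$ at distance at least $\gamma>0$ from the integers, such
that
\begin{align}
(T_1,\dots,T_{d-1})&=\rho\,g_0(T_0)+\sum_{k=1}^{d-2}g_k(T_k),\label{eq:orbit}\\
T_1+\dots+T_d+\iota_+&=\rho\,(T_0+\iota_-)=:t>1.\label{eq:balance}
\end{align}
Its \emph{index} is $(\lceil T_0\rceil,\dots,\lceil T_d\rceil)$, and the
$\lceil T_k\rceil$-th point of block $k$ is the \emph{pivot} of that block.
\end{defn}

One should think of $T_k$ as the total weight $\sum\xi_i$ in block $k$.
The following key lemma says that every orbit occurs on the path.

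\begin{lem}\label{lem:key}
There is an absolute constant $K$ such that the following holds for
$\lambda\le\gamma(NM\Theta)^{-Kd}$, every instance, every $\rho\in[1,2]$
and every $\gamma$-orbit. For all parameter values in a neighborhood of
$t$, the optimal $\xi$ in \eqref{eq:svm} is unique. It is $1$ on the inner
points and on the block points before the pivots, lies in $(0,1)$ on the
pivots, and is $0$ elsewhere. Moreover, the thresholds are unique, and
\[
\vv=v_d\,(\lambda^2\vs,1),\qquad v_d>0,\qquad
|s_k|\le\tfrac52M\delta^k,\qquad |\theta_+-\theta_-|\le v_d/5 .
\]
\end{lem}

\begin{proof}
In this proof, $O(\cdot)$ hides factors $(NM\Theta)^{O(d)}$; note that
$N>d$. We will meet two linear systems of order $d+1$. Each is an
$O(\lambda)$-perturbation of a triangular system whose diagonal entries
have absolute value in $[1,2]$ and whose other entries are bounded by
$2\Theta$. The inverse of such a matrix has norm $O(1)$. So for large $K$
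the perturbed system is nonsingular, and its solution moves by
$O(\lambda)$.

We first find the normal vector. Write each block point as
$(\lambda\tilde\vx,G+\lambda^3\tilde z)$, where $\tilde\vx$ and $\tilde z$
are within $\lambda$ of the template values. Solve \eqref{eq:normal} with
the values $\tilde\vx,\tilde z$ of the pivots. By Lemma~\ref{lem:order} we
get $|s_k|\le2M\delta^k+O(\lambda)\le\frac52M\delta^k$, and
$\vs^T\tilde\vx+\tilde z$ increases strictly along each block. Put
$\vu=(\lambda^2\vs,1)$ and $\bar\theta_\pm=G+\lambda^3\zeta_\pm$. A block
point has $\vu^T\va=G+\lambda^3(\vs^T\tilde\vx+\tilde z)$, an inner point
has $\vu^T\va\le G-\lambda+O(\lambda^4)$, and an outer point has
$\vu^T\va\ge G+\lambda-O(\lambda^2)$. Hence $\vu^T\va_i-\bar\theta_{y_i}$
is zero on the pivots, negative where we claim $\xi_i=1$, and positive
where we claim $\xi_i=0$.

Now fix $\xi$ as claimed outside the pivots, and let the pivot
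coefficients $\xi^{(0)},\dots,\xi^{(d)}$ be unknown. We impose the two
equality constraints of \eqref{eq:svm} and the $d-1$ linear equations
\[
\lambda^{-1}(v_1,\dots,v_{d-1})-\lambda v_d\,\vs=\0 .
\]
Up to terms $O(\lambda)$, these are the equations \eqref{eq:orbit} and
\eqref{eq:balance}, with $t$ given, for the numbers
$\lfloor T_k\rfloor+\xi^{(k)}$. That system is triangular in the order
$\xi^{(0)},\dots,\xi^{(d)}$, and its solution lies in
$[\gamma,1-\gamma]^{d+1}$. So the exact solution lies in $(0,1)^{d+1}$,
also for parameter values near $t$. It satisfies $\vv=v_d\vu$ with
$v_d>0$, and \eqref{eq:kkt} holds with $\theta_\pm=v_d\bar\theta_\pm$. In
particular $|\theta_+-\theta_-|=O(\lambda^3)v_d\le v_d/5$.

Any other optimal $\xi$ has the same $\vv$, and so minimizes the linear
function $\sum_ic_i\xi_i\vu^T\va_i$ over the feasible set. It therefore
agrees with our solution outside the pivots, and on the pivots it solves
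the same nonsingular system. Finally, the pivots determine the thresholds.
\end{proof}

\begin{lem}\label{lem:count}
Suppose that Lemma~\ref{lem:key} applies to orbits with $X$ different
indices. Then the path has at least $X-1$ bends, and at least $X/(d+1)$
different sets of positive support vectors.
\end{lem}

\begin{proof}
Take two of the orbits, with parameters $t,t'$ and solutions $\xi,\xi'$,
and suppose that $\vv$ is affine between $t$ and $t'$. Then
$(1-\epsilon)\xi+\epsilon\xi'$ is optimal at $(1-\epsilon)t+\epsilon t'$.
By Lemma~\ref{lem:key} for small $\epsilon$, the vector $\xi'$ is $0$
wherever $\xi$ is $0$, and $1$ wherever $\xi$ is $1$. By symmetry the two
indices are equal. This proves the first claim.

The positive support vectors determine
$\lceil T_1\rceil,\dots,\lceil T_d\rceil$. By \eqref{eq:balance}, this
leaves at most $d+1$ values for $\lceil T_0\rceil$.
\end{proof}

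\subsection{Many Orbits}

Call a template a \emph{chain} if, for $k\le d-2$, every $\tau_{k,i}$ is a
multiple of $\ve_{k+1}$ of norm at least $2$. We then regard $g_k$ as
real-valued, and \eqref{eq:orbit} becomes
\[
T_1=\rho\,g_0(T_0),\qquad T_{k+1}=g_k(T_k)\quad(1\le k\le d-2).
\]
For $k\le d-2$, an integer $j\in[1,m_k]$ is a \emph{sweep} of block $k$ if
$g_k([j-1,j])\supseteq[0,m_{k+1}]$. A sweep $j$ of block $0$ is
\emph{admissible} if
\[
m_1+\dots+m_{d-1}+\iota_+\le\rho(j-1+\iota_-)
\quad\text{and}\quad \rho(j+\iota_-)\le m_d+\iota_+ .
\]

\begin{lem}\label{lem:sweep}
In an instance of a chain, let $j_0$ be an admissible sweep, let $j_k$ be
a sweep of block $k$ for $1\le k\le d-2$, and let $1\le j_{d-1}\le m_{d-1}$.
For $\gamma=(2\Theta)^{-d}/(7d+7)$, there is a $\gamma$-orbit whose index
begins with $j_0,\dots,j_{d-1}$.
\end{lem}

\begin{proof}
Let $T_{d-1}$ range over $(j_{d-1}-1,j_{d-1})$. Since the $j_k$ are sweeps
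and $\rho\ge1$, we can solve backwards for $T_k\in(j_k-1,j_k)$,
$k=d-2,\dots,0$. Define $T_d$ by \eqref{eq:balance}. Admissibility gives
$0<T_d<m_d$ and $t>1$.

Each $T_k$ is an affine function of $T_{d-1}$. In the sequence of slopes
$\rho T_0',T_1',\dots,T_{d-1}'=1$, each term is at least twice the
previous one in absolute value. So $T_d'=\rho T_0'-T_1'-\dots-T_{d-1}'$
has absolute value in $[2^{1-d},2]$, and $(2\Theta)^{-d}\le|T_k'|\le2$ for
all $k$. Hence each $T_k$ comes within $\gamma$ of at most three integers.
The values of $T_{d-1}$ for which this happens for some $k$ have total
length at most $(d+1)\cdot6\gamma(2\Theta)^d<1$.
\end{proof}

\subsection{The Solution Path}

\begin{thm}\label{thm:lower}
For $d\ge2$ and $n\ge14d$, there are $n$ labeled points in general
position in $\R^d$ such that for every $\rho\in[1,2]$ the path has at
least $\lfloor n/7d\rfloor^d$ bends, and at least as many different sets
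of positive support vectors.
\end{thm}

\begin{proof}
Let $m=\lfloor n/7d\rfloor$. Take the chain with $M=N=n$, $\Theta=m$,
$G=1$ and $\tau_{k,i}=(-1)^{i+1}m\,\ve_{k+1}$ for $k\le d-2$. Use the
first $m_k$ entries of block $k$, where
\[
m_0=2dm,\qquad m_1=\dots=m_{d-1}=m,\qquad m_d=n-(3d-1)m\ge4dm .
\]
Choose $\gamma$ and $\lambda$ by Lemmas~\ref{lem:sweep} and~\ref{lem:key},
and move the points into general position within the allowed distance
$\lambda^4$.

For $k\le d-2$, the values $g_k(j)$ alternate between $0$ and $m$, so
every $j$ is a sweep. In block $0$, the $(d+1)m$ sweeps with $j>(d-1)m$
are admissible. Lemma~\ref{lem:sweep} gives $(d+1)m^d$ different indices,
and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Random Samples}\label{sec:random}

Sampling destroys the strict alternation of the tilts. We repair this by
letting the tilts grow geometrically, so that every change of sign is a
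sweep.

\begin{thm}\label{thm:random}
Let $d\ge2$, $0<\varepsilon\le1$ and $\omega(n)\to\infty$. There is a
distribution of labeled points in $\R^d$ whose two classes have densities
supported within distance $\varepsilon$ of $(\0,1)$ and $(\0,-1)$, with
the following property. Almost surely, for all large $n$, the standard SVM
path of the first $n$ independent samples has at least $n^d/\omega(n)$
bends, and as many sets of positive support vectors.
\end{thm}

\begin{proof}
Choose integers $N_0<N_1<\cdots$ such that $N_{q-1}\ge2^{4q}$, and
$\omega(n)\ge(40d\cdot2^q)^d$ for all $n>N_{q-1}$. The distribution is a
mixture in which component $q\ge1$ has probability $2^{-q}$. This
component uses the chain with
\[
N=N_q,\qquad M=2N_q^4,\qquad \tau_{k,i}=(-3)^iN_q\,\ve_{k+1}\ \ (k\le d-2),
\qquad G_q=1+\varepsilon2^{-q}.
\]
It picks block $0$ with probability $1/2$, each of the blocks
$1,\dots,d-1$ with probability $1/8d$, and block $d$ with the remaining
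probability, which exceeds $3/8$. It then picks a uniform entry $i$, and a
uniform signed point in the ball of radius $\lambda_q^4$ around
$\va_{k,i}$.

Starting from $\lambda_0=1$, choose
$\lambda_q\le\min(\lambda_{q-1},\varepsilon2^{-q-3})$ so small that
Lemma~\ref{lem:key} applies with the $\gamma$ of Lemma~\ref{lem:sweep},
and that all signed points of component $q$ lie within distance
$\min(\lambda_{q-1}^2,\varepsilon2^{-q-3})$ of $(\0,G_q)$. Then for
template $q$, the later components consist of inner points and the earlier
ones of outer points.

Let $N_{q-1}<n\le N_q$ and $n'=2^{-q}n\ge n^{3/4}$. With probability at
least $1-n^{-2}$, no two samples from component $q$ have the same value of
$\lceil i/2\rceil$, and then the sample is an instance of template $q$.
Given the blocks and these distinct values, the signs of the tilts are
independent and uniform. Each tilt is more than twice as large as all
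earlier tilts of its block together. So $g_k(j)$ has the sign of the
$j$-th tilt, and $|g_k(j)|\ge N_q$. Consequently $j\ge2$ is a sweep
whenever the tilts $j-1$ and $j$ have opposite signs, and these are
independent events of probability $1/2$.

By Hoeffding's inequality, each of the counts below is within
$n^{2/3}=o(n')$ of its (conditional) mean, except with probability
$e^{-\Omega(n^{1/3})}$. For large $n$ we then have $m_0\ge n'/3$,
$m_1+\dots+m_{d-1}\le n'/8$, $m_d\ge3n'/8$ and $\iota_+-\iota_-=o(n')$. So
all sweeps of block $0$ in $[3n'/16,5n'/16]$ are admissible, and there are
at least $n'/20$ of them. Each of the blocks $1,\dots,d-2$ has at least
$n'/20d$ sweeps, and $m_{d-1}\ge n'/20d$.

Lemma~\ref{lem:sweep} now gives $d\,(n'/20d)^d$ indices. By
Lemma~\ref{lem:count}, there are at least $(n'/40d)^d\ge n^d/\omega(n)$
bends and sets. The failure probabilities are summable over $n$, so the
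Borel--Cantelli lemma applies.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Sign Patterns}

Consider the $n$ linear forms $\psi_i=\vv^T\va_i-\theta_{y_i}$ on the
space $\R^{d+2}$ of triples $(\vv,\theta_+,\theta_-)$. Their sign vectors,
which we call \emph{patterns}, correspond to the faces of a central
hyperplane arrangement. There are at most
$1+2\sum_{i\le d+1}2^i\binom ni$ of them.

Given a pattern, consider all $(t,\xi,\theta_+,\theta_-)$ with $\xi$
feasible in \eqref{eq:svm} such that $\psi_i\le0$ and $\xi_i=1$ at the
negative signs, $\psi_i=0$ at the zeros, and $\psi_i\ge0$ and $\xi_i=0$ at
the positive signs. These form a convex polyhedron of optimal solutions.
Its projection to $(t,\vv)$ is a convex part of the graph of the path, and
hence a segment or empty. These segments cover the graph, and every bend
is an endpoint of one of them.

\subsection{Counting Patterns on the Path}

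A \emph{$j$-facet} of a point set in general position in $\R^b$ is an
oriented hyperplane through $b$ of the points that has exactly $j$ points
on its negative side. Let $f_b(n)$ be the largest number of $j$-facets,
over all $j$ and all sets of at most $n$ points. Up to constant factors,
this is the largest number of halving hyperplanes. We have $f_1(n)\le2$,
$f_2(n)=O(n^{4/3})$~\cite{Dey}, $f_3(n)=O(n^{5/2})$~\cite{SST}, and
$f_b(n)=O(n^{b-1/b})$ for $b\ge4$~\cite[Corollary~1.3]{Sel}. The exponents
for $b=2,3$ have recently been lowered slightly~\cite{OAI,K3}.

\begin{thm}\label{thm:upper}
Consider any $n\ge d+2$ labeled points in $\R^d$, where $d\ge2$.
\begin{itemize}
\item[(i)] If they are in general position, at most $2(en/d)^d$ sets of
positive support vectors occur with $\vv\ne\0$.
\item[(ii)] The path has at most $(cn/d)^{d+1}$ bends, for an absolute
constant $c$.
\item[(iii)] For fixed $d$, the number of bends averaged over
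$\rho\in[1,2]$ is $O(n^d)$.
\item[(iv)] For fixed $d$ and $\rho=1$, the number of bends is
\[
O\Big(\sum_{b=1}^{\lceil d/2\rceil}n^{d+1-b}f_b(n)\Big)
=O\big(n^{d+1-1/\lceil d/2\rceil}\big).
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) By \eqref{eq:kkt}, the set consists of the positive points in an open
halfspace and of some of the affinely independent points on its boundary.
So it is cut off by a slightly perturbed halfspace. There are at most
$2\sum_{i\le d}\binom{n-1}i\le2(en/d)^d$ such sets~\cite{Cover}.

(ii) This follows from the number of patterns.

For (iii) and (iv) we may assume that the points are generic. Indeed,
$\vv(t)$ depends continuously on the points, and each bend is witnessed by
three nearby points of the graph that are not collinear. So no bend is
lost under a small perturbation, and for (iii) we apply Fatou's lemma. For
generic points, any $d+2$ of the forms $\psi_i$ that involve both classes
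are linearly independent.

The parameter values with $\vv=\0$ belong to the zero pattern. We may also
ignore the finitely many values where $t$ or $t/\rho$ is an integer. For
any other $t$, both classes have a fractional $\xi_i$, so the pattern has
a zero in each class. Take an extreme ray of the closure of its face.
Exactly $d+1$ forms vanish on this ray, say $b_+\ge1$ and $b_-\ge1$ in the
two classes. We call any such ray a \emph{slab}. A slab lies in the
closure of at most $3^{d+1}$ faces. If $l_+$ and $l_-$ forms of the two
classes are negative on our slab, then $l_+\le t\le l_++b_+$ and
$l_-\le t/\rho\le l_-+b_-$. It therefore suffices to count the slabs with
\begin{equation}\label{eq:slab}
|l_+-\rho\,l_-|\le2d .
\end{equation}

(iii) Let $l=l_++l_-$. The values $\rho\in[1,2]$ satisfying
\eqref{eq:slab} have measure $O(1/(l+1))$. A slab is an oriented
hyperplane through $d+1$ of the lifted points $(\va_i,y_i)\in\R^{d+1}$,
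and it becomes an $l$-facet when we perturb these into general position.
By Clarkson and Shor~\cite{CS}, the number of $l$-facets with $l<k$ is
$O(n^{\lfloor(d+1)/2\rfloor}k^{\lceil(d+1)/2\rceil})$. Dividing by $k$ and
summing over $k=1,2,4,\dots\le2n$ gives $O(n^d)$, because
$\lceil(d+1)/2\rceil\ge2$.

(iv) By symmetry let $b=b_-\le b_+$, so that $b\le\lceil d/2\rceil$. Fix
the $b_+=d+1-b$ positive points whose forms vanish, and let $\va^*$ be one
of them. Then $\vv$ lies in the $b$-dimensional space $U$ orthogonal to
their differences. Replace every other positive point $\va_i$ by
$\Lambda(\va^*-\va_i)$ for a large $\Lambda$, and project these points and
the negative signed points to $U$. The hyperplane $\vv^T\vp=\theta_-$ of
$U$ is spanned by $b$ of the projected points, contains no others, and has
$l_-+(n_+-b_+-l_+)$ of them on its negative side. By \eqref{eq:slab}, this
number takes at most $4d+1$ values. A small perturbation into general
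position preserves these finitely many hyperplanes, so each of the
$O(n^{d+1-b})$ choices contributes $O(f_b(n))$ slabs.
\end{proof}

\section{Selecting the Regularization Parameter}

From now on $\rho=1$. The input of the problem $\textsc{Selection}_d$
consists of $n$ training points and at most $4d$ validation points in
$\R^d$, all labeled, with rational coordinates of at most $L$ bits. The
question is whether some classifier on the path has the correct sign on
every validation point. SETH states that there is no $\alpha<1$ such that,
for every $\kappa$, the $\kappa$-SAT problem with $V$ variables can be
solved in time $O(2^{\alpha V})$.

\begin{thm}\label{thm:seth}
\begin{itemize}
\item[(i)] $\textsc{Selection}_d$ can be solved in time
$n^{d+O(1)}L^{O(1)}$.
\item[(ii)] Let $\alpha>0$, and suppose that for infinitely many fixed $d$
it can be solved in time $n^{\alpha d}\,\mathrm{poly}(L)$. Then for all
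$\kappa$ and $\varepsilon>0$, $\kappa$-SAT can be solved in time
$O(2^{(\alpha+\varepsilon)V})$. In particular, SETH implies $\alpha\ge1$.
\end{itemize}
\end{thm}

For (i), list the $O(n^{d+1})$ patterns of Section~\ref{sec:upper} by
adding one hyperplane at a time. For each pattern, test by linear
programming whether its polyhedron contains a solution that is correct on
the validation set. The rest of this section proves (ii).

\subsection{Packing Boolean Vectors}

Fix integers $r,H\ge2$, and multiply vectors coordinatewise. A map
$E:\{0,1\}^\chi\to\Z$ is \emph{faithful} if, for each $1\le\ell\le r$ and
all sums of at most $H$ products,
\[
\text{the integer }\sum_i\prod_{j=1}^\ell E(\vx_{ij})
\quad\text{determines the vector }\sum_i\prod_{j=1}^\ell\vx_{ij}.
\]

We use two known results. The first is the Golod--Shafarevich theorem with
prescribed splitting (see~\cite{TV}): there is a constant $c$ such that
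for every power of two $D$, some totally real number field of degree $D$
has discriminant at most $c^D$ and has the prime $2$ split completely. The
second is Banaszczyk's transference theorem~\cite{Ban}: the covering
radius of a lattice in $\R^D$, times the length of a shortest nonzero
vector of the dual lattice, is at most $D/2$.

\begin{lem}\label{lem:pack}
For all large $\chi$ there is a faithful map with $0\le E\le H^{O(\chi)}$,
where the implied constant depends only on $r$. After preprocessing in
time $2^{o(\chi)}$, we can evaluate $E$ and decode the above sums in time
polynomial in $\chi$.
\end{lem}

\begin{proof}
We first show that for every power of two $D$ there exists a faithful map
$E_0$ on $\{0,1\}^D$ with $|E_0|\le H^{O(D)}$. Let $\mathcal O$ be the
ring of integers of the above field of degree $D$. Its real embeddings
$\sigma_1,\dots,\sigma_D$ make it a lattice in $\R^D$. The dual lattice is
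the inverse different, whose nonzero elements have absolute field norm at
least $c^{-D}$. By the AM--GM inequality they have length at least
$\sqrt D/c$. So $\mathcal O$ has covering radius at most $c\sqrt D/2$.

Let $q\in(H,2H]$ be a power of two. Since $2$ splits completely, the rings
$\mathcal O/q\mathcal O$ and $(\Z/q\Z)^D$ are isomorphic. Each
$\vx\in\{0,1\}^D$ thus has a representative $\beta_{\vx}\in\mathcal O$
with $\sum_\sigma\sigma(\beta_{\vx})^2\le D(cH)^2$. A sum $Y$ of at most
$H$ products of $\ell$ representatives determines the corresponding vector
modulo $q$, and hence exactly.

Let $Y\ne Y'$ be two such sums. Put $U_\sigma=1+\sum\sigma(\beta)^2$,
summed over the at most $2Hr$ representatives involved. Then
$|\sigma(Y-Y')|\le2HU_\sigma^{r/2}$, and the mean of the $U_\sigma$ is
$H^{O(1)}$. The field norm of $Y-Y'$ is a nonzero integer, so AM--GM gives
\[
|\sigma_1(Y-Y')|\ge\prod_\sigma\big(2HU_\sigma^{r/2}\big)^{-1}\ge H^{-O(D)} .
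\]
Set $E_0(\vx)=\lfloor\Lambda\sigma_1(\beta_{\vx})\rfloor$. The integer sum
corresponding to $Y$, divided by $\Lambda^\ell$, is within
$Hr(cH\sqrt D+1)^r/\Lambda$ of $\sigma_1(Y)$. For a suitable
$\Lambda=H^{O(D)}$ it therefore determines $Y$, and $E_0$ is faithful.

Now take $D$ between $\frac14\log_2\chi$ and $\frac12\log_2\chi$. There
are $H^{O(D2^D)}=2^{o(\chi)}$ candidate tables for $E_0$. Each can be
checked in time polynomial in $\chi$, as $H$ and $r$ are fixed. So we find
$E_0$ and its decoding tables by exhaustive search. Cut the $\chi$
coordinates into $\lceil\chi/D\rceil$ chunks of length $D$, padding with
zeros. Give each chunk its own prime of size $H^{O(D)}$, larger than twice
the absolute value of every sum formed from $E_0$. There are enough such
primes because $\chi\le2^{4D}$. By the Chinese remainder theorem, let
$E(\vx)$ be the least nonnegative integer that is congruent, modulo each
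prime, to $E_0$ of the corresponding chunk. Then $E\le H^{O(\chi)}$, and a
sum is decoded by reducing it modulo each prime.
\end{proof}

\subsection{From Formulas to Weighted Paths}

Consider a $\kappa$-CNF formula with $V$ variables and no empty clause, in
which each variable occurs in at most $\Delta$ clauses. Fix an odd
$h\ge3$, and split the variables into groups $1,\dots,h$ of size
$\lceil V/h\rceil$, adding unused variables if necessary. An assignment is
a tuple $(j_1,\dots,j_h)$ with $0\le j_k<J:=2^{\lceil V/h\rceil}$. A
clause shares a group with fewer than $\chi=\kappa\Delta\lceil V/h\rceil$
other clauses. So we can color the clauses greedily with $\chi$ colors,
such that clauses of the same color use disjoint groups.

Take the complete acyclic graph on the vertices $0<1<\dots<h<\infty$. A
clause that uses the groups $k_1<\dots<k_p$ defines the path
$0,k_1,\dots,k_p,\infty$, with at most $r=\kappa+1$ edges. Label the edge
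$(k,l)$ with a vector $\vx_{kl}(j_k)\in\{0,1\}^\chi$. Its coordinate for a
given color is $1$ if the edge lies on the path of a clause of that color,
and either $k=0$ or $j_k$ satisfies no literal of that clause. The paths
of one color are internally disjoint. Hence the product of the labels
along a path from $0$ to $\infty$ is nonzero if and only if it is the path
of a falsified clause.

Apply Lemma~\ref{lem:pack} with $H=h^\kappa$, and give the edge $(k,l)$
the weight $E(\vx_{kl}(j_k))$. Let $Y_\ell$ be the sum, over the paths
from $0$ to $\infty$ with $\ell$ edges, of the product of their weights.
The numbers $Y_1,\dots,Y_r$ determine whether the assignment is
satisfying. Put
\[
A=(h+2)^2(1+\max E),\qquad B=100A^{r+1},\qquad
\phi_{kl}(j)=E(\vx_{kl}(j))/B .
\]
Then $\sum_{k,l}\max_j\phi_{kl}(j)\le1/100$. For $l=1,\dots,h,\infty$
define
\begin{equation}\label{eq:ideal}
\hat D_l=\phi_{0l}+\sum_{1\le k<l}\phi_{kl}(j_k)\,\hat D_k .
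\end{equation}
Expanding the recursion gives $\hat D_\infty=\sum_\ell Y_\ell B^{-\ell}$,
and $Y_\ell\le A^\ell$. Hence
\begin{equation}\label{eq:value}
Y\le B^r\hat D_\infty\le Y+\tfrac1{50},\qquad\text{where }
Y=\sum_{\ell=1}^rY_\ell B^{r-\ell}.
\end{equation}
We call $Y$ the \emph{value} of the assignment. Its digits in base $B$ are
$Y_1,\dots,Y_r$. So it suffices to go through the integers $Y^*\in[0,B^r)$
whose digits decode to zero vectors, and to ask for each of them whether
some assignment has value $Y^*$.

\subsection{From Weighted Paths to Support Vector Machines}

\begin{lem}\label{lem:network}
Let $\kappa,\Delta,h$ be fixed. Given the formula, the map $E$ and $Y^*$,
we can construct in time $J\,\mathrm{poly}(V)$ an input of
$\textsc{Selection}_{h+4}$ with $n=O(J)$ and $L=O(V)$ whose answer is yes
if and only if some assignment has value $Y^*$.
\end{lem}

\begin{proof}
\emph{The training set.} Let $d=h+4$. We use the block sizes
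\[
m_1=\dots=m_h=3J-2,\qquad m_{h+1}=m_{h+2}=m_{h+3}=1,\qquad m_0=m_d=S+3J,
\]
where $S=m_1+\dots+m_{h+3}$. The choice $j$ for a group is represented by
the \emph{cell} $I_j=[3j,3j+1]$. For $T\in I_j$ put
\[
R(T)=3j+\tfrac12,\qquad \Phi_{kl}(T)=\phi_{kl}(j)\,(T-3j-\tfrac12),
\]
and interpolate linearly between the cells. Let $P(T)$ be the distance
from $T$ to the nearest cell. Put $\eta=1/(K'hJB^r)$ for a large absolute
constant $K'$, and abbreviate
\[
C_1=T_0-S,\qquad C_{k+1}=\frac{C_k-R(T_k)}{\eta},\qquad
D_l=\phi_{0l}+\sum_{1\le k<l}\Phi_{kl}(T_k).
\]
Here $C_k$ holds the unread digits of the parameter, and $D_k$ imitates
$\hat D_k$. We want the orbit equations \eqref{eq:orbit} to be
\begin{equation}\label{eq:net}
\begin{aligned}
T_k&=C_k+D_k\quad(1\le k\le h),&\qquad T_{h+1}&=\tfrac12+C_{h+1},\\
T_{h+2}&=\tfrac12+\eta^{-1}\textstyle\sum_{k=1}^hP(T_k),&
T_{h+3}&=\tfrac12+B^rD_\infty-Y^* .
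\end{aligned}
\end{equation}
Thus the cell containing $T_k$ selects $j_k$, and the position of $T_k$
inside the cell carries the number to be multiplied.

Each right-hand side is a constant plus a sum of functions of single
earlier variables. These functions are continuous and piecewise linear,
with breakpoints at integers. Normalize the functions of $T_1,T_2,\dots$
to vanish at $0$, and take them as the coordinates of $g_1,g_2,\dots$. Let
$g_0$ on $[1,m_0]$ consist of all constants and all terms in $T_0$, and
extend it linearly to $g_0(0)=\0$. The slopes of the $g_k$ are the tilts
of a template with $M=m_0$, in which unused entries have tilt $\0$. For
$T_0\ge1$, the equations \eqref{eq:orbit} are now \eqref{eq:net}. As
signed training points we take the $\va_{k,i}$ with $i\le m_k$, for $G=1$,
$N=n$, $\gamma=1/4$ and
$\lambda=\min(\gamma(NM\Theta)^{-Kd},\eta/2n)$. All numbers have $O(V)$
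bits.

\emph{The validation set.} For $1\le k\le d-1$ and both signs, take
\[
\vq_{k,\pm}=\Big(\pm\frac{\ve_k}{3M\delta^k\lambda^2},\ 1\Big)
\]
with label $+$, and $-\vq_{k,\pm}$ with label $-$.

\emph{An error estimate.} Suppose that numbers $T_k\in[0,m_k]$ satisfy
each equation of \eqref{eq:net} up to an error $\eta$. Then
$|D_l|\le1/100$, and so $|C_k|=O(J)$ for all $k\le h+1$. The equation for
$T_{h+2}$ shows that each $T_k$ with $1\le k\le h$ is within $\eta$ of a
cell $I_{j_k}$. Therefore, with absolute implied constants,
\[
T_k-3j_k-\tfrac12=T_k-R(T_k)+O(\eta)=D_k+\eta C_{k+1}+O(\eta)=D_k+O(J\eta).
\]
So the $D_l$ satisfy \eqref{eq:ideal} for the assignment $(j_1,\dots,j_h)$
up to errors $O(hJ\eta)$. The coefficients in \eqref{eq:ideal} sum to at
most $1/100$, so $D_l=\hat D_l+O(hJ\eta)$ by induction. For large $K'$,
\eqref{eq:value} now shows that the value $Y$ of this assignment satisfies
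\begin{equation}\label{eq:error}
\big|T_{h+3}-\tfrac12-(Y-Y^*)\big|\le\tfrac1{25}.
\end{equation}

\emph{An assignment gives a correct classifier.} Let $(j_1,\dots,j_h)$
have value $Y^*$. Put $C_{h+1}=0$, $C_k=3j_k+\frac12+\eta C_{k+1}$ and
$T_0=S+C_1$, and define $T_1,\dots,T_{h+3}$ by \eqref{eq:net}. By
induction $T_k\in I_{j_k}$ for $1\le k\le h$, so the two definitions of
the $C_k$ agree. We get $T_{h+1}=T_{h+2}=\frac12$. The derivation of
\eqref{eq:error} did not use the range of $T_{h+3}$, so
$|T_{h+3}-\frac12|\le\frac1{25}$. The $h+4$ numbers $T_0,\dots,T_{h+3}$
thus deviate from elements of $\Z+\frac12$ by at most $1/10$ in total.
Since $h$ is odd, $T_d=T_0-T_1-\dots-T_{h+3}\in(0,m_d)$ is within $1/10$
of $\Z+\frac12$ as well. We have found a $\frac14$-orbit.
Lemma~\ref{lem:key} gives a solution with
$\vv^T\vq_{k,\pm}\ge v_d/6>|\theta_+-\theta_-|/2$, and its classifier is
correct on all validation points.

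\emph{A correct classifier gives an assignment.} Take any optimal solution
whose classifier is correct on $\vq_{k,\pm}$ and $-\vq_{k,\pm}$ for all
$k$. Subtracting the two inequalities gives $\vv^T\vq_{k,\pm}>0$. So
$v_d>0$ and $\vv=v_d(\lambda^2\vs,1)$ with $|s_k|<3M\delta^k\le1$. By
Lemma~\ref{lem:order}(i) and \eqref{eq:kkt}, the coefficients $\xi_i$
along each block consist of ones, then at most one fraction, then zeros.
Let $T_k\in[0,m_k]$ be their sum in block $k$, so that $T_0=t\ge1$. Then
\[
(T_1,\dots,T_{d-1})-\sum_kg_k(T_k)=\lambda^{-1}(v_1,\dots,v_{d-1})
=\lambda v_d\,\vs .
\]
As $v_d\le2n$, the equations \eqref{eq:net} hold up to an error $\eta$.
Now \eqref{eq:error} and $T_{h+3}\in[0,1]$ give an assignment with
$|Y-Y^*|<1$, that is, with $Y=Y^*$.
\end{proof}

\subsection{The Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:seth}(ii)]
Put $\varepsilon'=\varepsilon/4$. The sparsification lemma~\cite{IPZ}
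writes a $\kappa$-CNF formula, in time $2^{\varepsilon'V}\mathrm{poly}(V)$,
as a disjunction of at most $2^{\varepsilon'V}$ such formulas with at most
$c'V$ clauses each, where $c'$ depends only on $\kappa$ and
$\varepsilon'$. At most $\varepsilon'V$ variables occur in more than
$\Delta=\lceil\kappa c'/\varepsilon'\rceil$ clauses. We branch on these
variables and discard formulas with an empty clause. This leaves at most
$2^{2\varepsilon'V}$ formulas of the kind treated above.

Take a large $d$ for which the fast algorithm exists, and the odd $h$ with
$d\in\{h+4,h+5\}$. If $d=h+5$, append a zero coordinate to all points. For
each formula we apply Lemma~\ref{lem:network} to at most
$B^r=2^{O(V\log h/h)}$ numbers $Y^*$. Each resulting input has
$n=O(2^{V/h})$ points, and is built and solved in time
$(n+n^{\alpha d})\,\mathrm{poly}(V)$. For large $V$ the total time is
\[
2^{(\alpha+2\varepsilon'+O(\log h/h))V},
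\]
where the implied constant does not depend on $h$. For large $d$ this is
at most $2^{(\alpha+\varepsilon)V}$.
\end{proof}

\section{Conclusion}

In every fixed dimension $d\ge2$, the SVM path can have $\Omega(n^d)$
bends, and almost as many on independent samples from one distribution.
Under SETH, finding the best parameter for a validation set costs
essentially as much as listing such a path. This contrasts with paths that
approximate only the training objective, whose size can be independent of
$n$ and $d$~\cite{GJL}.

What we leave open is the exact number of bends for equal costs and
$d\ge3$. We expect it to be $\Theta(n^d)$. By Theorem~\ref{thm:upper}(iv),
a bound $f_b(n)=O(n^{b-1+\varepsilon})$ on $j$-facets for all
$b\le\lceil d/2\rceil$ would confirm this up to a factor $n^\varepsilon$.

\end{document}
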